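# Online Principal Component Analysis with Relative Error for $\ell_p$ Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online PCA, vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive one at a time, and each must be replaced at once by a vector $y_t\in\mathbb R^\ell$. The loss is $\mathrm{ALG}=\min_\Phi\sum_t\|x_t-\Phi y_t\|^p$, minimized over isometries $\Phi$. It is compared with the offline optimum $\mathrm{OPT}_k$ in dimension $k$. For $p=2$, Boutsidis, Garber, Karnin and Liberty obtained $\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_F^2$. Later sampling methods give relative error, but their dimension grows with $n$ and with the condition number of the stream.

For every fixed $1<p<\infty$, we give a deterministic algorithm with $\mathrm{ALG}\le(1+\varepsilon)\mathrm{OPT}_k$ and $\ell=(k/\varepsilon)^{O(\log(1/\varepsilon))}$. It assumes nothing about the input, and $\ell$ does not depend on $n$, $d$ or the condition number.

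## 1 Introduction

Principal Component Analysis (PCA) represents the columns of $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ by $k$-dimensional vectors from which an isometry recovers them as well as possible. Charging the $p$-th power of each error gives

$$\mathrm{OPT}_k(X)=\min_{y_t\in\mathbb R^k}\ \min_{\Phi\in\mathcal O_{d,k}}\sum_t\|x_t-\Phi y_t\|^p=\min_{\dim V\le k}\sum_t\operatorname{dist}(x_t,V)^p,$$

where $\mathcal O_{d,k}$ is the set of $d\times k$ matrices with orthonormal columns. Classical PCA is the case $p=2$. Smaller exponents resist outliers, and larger ones emphasize the worst-served vectors. The general problem is known as $\ell_p$ subspace approximation.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. For a matrix $E$ with columns $e_t$, let $\|E\|_p=(\sum_t\|e_t\|^p)^{1/p}$. The first $t$ columns of $X$ form $X_t$. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$. Throughout, $1<p<\infty$ is fixed. All constants depend only on $p$, and an unnumbered $c$ may change between occurrences.

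### 1.1 Online PCA

An online algorithm commits to $y_t\in\mathbb R^\ell$ after seeing only $X_t$. With $Y=[y_1,\dots,y_n]$, its loss is

$$\mathrm{ALG}=\min_{\Phi\in\mathcal O_{d,\ell}}\|X-\Phi Y\|_p^p .$$

If $d$ is within the allowed dimension, the algorithm simply returns $x_t$.

Boutsidis, Garber, Karnin and Liberty [1] introduced this model for $p=2$. Their main theorem gives $\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_F^2$ with $\ell=\lceil8k/\varepsilon^2\rceil$, provided $\|X\|_F$ is known and no column is too long. They remove both assumptions at dimension $O(k/\varepsilon^3)$. The additive term dominates when the data are close to rank $k$, which is when PCA is most useful. Three lines of work bear on removing it.

#### 1.1.1 Online sampling

For $p=2$, Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [2] obtain relative error $1+\varepsilon$ with high probability in dimension $O(k\varepsilon^{-2}(\log n+\log\kappa)^4)$, where $\kappa$ is a condition number of the stream. Braverman et al. [3] refine this result and give an online selection of $O(k\varepsilon^{-1}\log n\log^2\kappa)$ columns. For $p\ne2$, Woodruff and Yasuda [4, 5] construct online coresets. Those of [5] have size $k^{\max\{1,p/2\}}\varepsilon^{-\max\{4/p,p\}}$, up to polylogarithmic factors that include $n$ and $\kappa$.

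These methods only ever enlarge a subspace. To see the difficulty this causes, take $x_t=M^tv+u_t$, where $M$ is huge and $v,u_1,u_2,\dots$ are unknown orthonormal vectors. Here $\mathrm{OPT}_1\le n$, yet each vector is at distance at least about $M$ from the span of its predecessors. Every step seems to call for a new coordinate.

#### 1.1.2 Unrestricted decoders

If $\Phi$ may be any linear map, random projections give relative error for $p=2$ [6]. The spectral guarantees of Karnin and Liberty [7] are also stated for linear decoders. As explained in [1], such a decoder does not certify that the $y_t$ have the geometry of the signal.

#### 1.1.3 Changing subspaces

Regret minimization [8] and consistent low-rank approximation [9] allow the subspace to change over time. Neither requires one isometry to decode all past outputs.

### 1.2 Contributions

Our main result (Theorem 7) is a deterministic online algorithm that, on every input, achieves

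$$\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}_k\qquad\text{with}\qquad\ell=(k/\varepsilon)^{O(\log(1/\varepsilon))}.$$

A constant factor is achieved already with $\ell=O(k^2\log^2(2k))$ (Lemma 8). Compared with [1], the error is relative, all exponents $1<p<\infty$ are covered, and no assumptions are needed. Compared with [2–5], the dependence on $n$ and $\kappa$ is gone, and so is the randomness. The main point is the range $p\neq2$, where we know of no earlier bound on $\ell$ in terms of $k$ alone, even for a constant factor.

The result has three limitations.

- The dimension is polynomial in $k$ for fixed $\varepsilon$, but only quasi-polynomial in general. We do not know whether this is necessary. For additive error, a simplified algorithm needs fewer dimensions than [1] (Remark 6).
- The endpoints $p=1$ and $p=\infty$ are not covered.
- We do not bound time or memory. The algorithm stores its input and evaluates $\mathrm{OPT}_k(X_t)$, which is NP-hard for $p\ne2$ (see [4]).

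Several ingredients are borrowed. Thresholding a residual covariance is the idea of [1], and our weights are those of iteratively reweighted least squares. Lemma 3 plays the role of the determinant potentials in [2, 10]. Comparing optima at increasing ranks resembles an argument of Sohler and Woodruff [11]. We move subspaces by direct rotations [12], much as in dynamical low-rank approximation [13]. We steer them by least squares with a dead zone, a device from adaptive control [14].

## 2 The basic algorithm

Algorithm 1 takes a comparison rank $m\ge k$, an accuracy $\varepsilon\in(0,\frac12]$, and numbers $B>0$, $K\ge2$, $\Lambda\ge1$. It assumes $\mathrm{OPT}_k(X)\le KB$, an assumption removed in Section 4. For a sufficiently large constant $c_0\ge4$, put

$$\eta=e^{-\Lambda},\quad J=\Big\lceil\frac{c_0m\Lambda^2}{\varepsilon}\Big\rceil,\quad N=kJ,\quad\theta=\frac{\varepsilon}{m\Lambda},\quad\lambda=\frac{2J\theta KB}{\eta^2},\quad\beta_t=\max\{B,\mathrm{OPT}_k(X_t)\}.$$

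The parameters are *admissible* if

$$N^4K^2\eta\le\varepsilon.\tag{1}$$

We assume admissibility throughout.

The algorithm keeps a subspace $U$ and splits each input into weighted *pieces*. A piece $s$ holds a copy $\xi_s$ of an input vector, a weight $\mu_s\ge0$, and a *frozen error* $\pi_s\in U$. These data determine $A$, the unique minimizer of

$$\frac1p\sum_s\mu_s\|\pi_s+P_U^\perp\xi_s-A\xi_s\|^p+\frac\lambda2\|A\|_F^2$$

over $d\times d$ matrices with range in $U^\perp$. They also determine

$$R=P_U^\perp-A,\quad r_s=R\xi_s,\quad e_s=\pi_s+r_s,\quad w_s=\|e_s\|^{p-2},\quad C=\sum_s\mu_sw_sr_sr_s^T+\lambda AA^T,$$

with $w_s=0$ if $e_s=0$. The *internal loss* is $\mathcal E=\sum_s\mu_s\|e_s\|^p$. Let $\|C\|_{(k)}$ be the sum of the $k$ largest eigenvalues of $C$.

**Algorithm 1** Thresholding with a ridge correction

```
input: X, k, m, ε, B, K, Λ
U = {0}; there are no pieces
for t = 1, ..., n do
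  τ = θ·β_t
  loop
    open a piece with ξ = x_t, μ = 0, π = 0
    raise μ until ‖C‖_(k) = τ or the pieces of x_t have total weight 1
    if they have total weight 1, exit the loop
    Q = span of the top k eigenvectors of C, omitting zero eigenvalues
    π_s ← π_s + P_Q r_s for all s, and U ← U + Q       (a "transition")
  end loop
end for
```

The matrix $A$ is always tiny, so $\ker R$ is a slightly tilted copy of $U$. A tiny tilt absorbs the huge vectors of Section 1.1.1 without a new coordinate. It also changes the errors of old vectors, and for $p\ne2$ it changes their weights $w_s$. Errors frozen under the old weights may therefore prove expensive later. This is the main obstacle in the analysis.

A *rotation* $O$ turns some mutually orthogonal planes of $\mathbb R^d$ by angles in $[0,\pi/2]$ and fixes their complement. Its *angle* is the largest of these. For $q\in[0,1]$, the rotation $O^q$ has all angles multiplied by $q$.

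**Theorem 1.** *Alongside Algorithm 1 one can deterministically maintain a reconstruction matrix $\tilde X$. On each input, $\tilde X$ undergoes some turns $\tilde X\leftarrow O\tilde X$, where $O$ is a rotation, and then receives a new column. Between inputs one may request a refresh, which is one more turn. If at most $J$ refreshes are requested, the following hold, where $t$ is the current number of columns of $\tilde X$.*

*(a) The columns lie in a subspace $H$ of dimension at most $N$, which is moved by the same turns and otherwise only grows.*

*(b) The angles of all turns sum to at most $32N^2\eta$, and at all times $\|X_t-\tilde X\|_p\le cN(KB)^{1/p}$.*

*(c) For a constant $c_1\geq 1$, immediately after a refresh,*

$$\|X_t-\tilde X\|_p^p\le\mathrm{OPT}_m(X_t)+c_1\big(\mathrm{OPT}_m(X_t)-\mathrm{OPT}_{m+3N}(X_t)\big)+c_1\varepsilon\beta_t .$$

Part (c) bounds the damage from freezing by the gain available at a higher rank. Lemma 4 proves this bound for the internal loss, and Lemma 5 shows that there are fewer than $J$ transitions. Appendix A converts the tilts into turns at negligible cost, which completes the proof.

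## 3 Proofs of the main lemmas

**Observation 2.** *At all times $\|C\|_{(k)}\le\tau$, $\lambda\|A\|^2\le\tau$, and*

$$\lambda A=\sum_s\mu_sw_sr_s\xi_s^T,\qquad C=\lambda P_U^\perp A^T.\tag{2}$$

*A transition replaces $A$ and $R$ by $P_Q^\perp A$ and $P_Q^\perp R$, and changes no $e_s$.*

*Proof.* The first identity is the optimality condition for $A$. Transposing it and multiplying on the left by $R$ gives the second.

At a transition, $Q\subseteq\operatorname{range}C\subseteq U^\perp$. The matrix $P_Q^\perp A$ leaves every $e_s$ unchanged and satisfies the new optimality condition. Thus $C$ becomes $P_Q^\perp CP_Q^\perp$, and $\|C\|_{(k)}$ does not increase. While a weight grows, $A$ varies continuously by strong convexity, and so does $C$. Since $\tau$ never decreases, $\|C\|_{(k)}\le\tau$ is maintained. Finally, $\lambda AA^T\preceq C$. □

**Lemma 3.** *Let $T$ be a square matrix with all eigenvalues in $[0,\tau]$, and let $\operatorname{rank}(T-T')\le m$. With $\ln_+=\max\{0,\ln\}$,*

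$$\operatorname{tr}T\le\|T'\|_*+m\tau\Big(1+\ln_+\frac{\|T\|_*}{m\tau}\Big).$$

*Proof.* Let $f(x)=x$ on $[0,\tau]$ and $f(x)=\tau(1+\ln(x/\tau))$ for $x>\tau$. The map $u\mapsto f(e^u)$ is convex and increasing. For such $f$, Weyl's majorant theorem [15, Theorem II.3.6] states that $\sum_if(|\lambda_i(T)|)\le\sum_if(s_i(T))$, where $\lambda_i$ are the eigenvalues and $s_1\ge s_2\ge\cdots$ the singular values. The left side is $\operatorname{tr}T$. On the right, the first $m$ terms total at most $mf(\|T\|_*/m)$ by concavity. The others total at most $\|T'\|_*$, because $f(x)\le x$ and $s_{m+i}(T)\le s_i(T')$. □

**Lemma 4.** *Consider a moment during or at the end of iteration $t$ at which at most $J$ transitions have occurred. Let $S$ be the sum of their thresholds, and let $\Gamma=\mathrm{OPT}_m(X_t)-\mathrm{OPT}_{m+3N}(X_t)$. Then*

$$S\le c(\Gamma+\varepsilon\beta_t),\qquad\mathcal E\le\mathrm{OPT}_m(X_t)+c(\Gamma+\varepsilon\beta_t),$$

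*where $c$ does not depend on $c_0$.*

*Proof.* The *snapshots* are the states just before the transitions, indexed by $j=1,2,\dots$, followed by the present state, indexed by $j=*$. In this proof, a subscript $j$ refers to a snapshot. Put

$$D_j=A_j+\sum_{i<j}P_{Q_i}A_i .$$

There are at most $J+1$ summands. Their ranges are orthogonal, and each has squared norm at most $\theta KB/\lambda=\eta^2/(2J)$. Hence $\|D_j\|\le\eta$.

Let $V$ and $V_0$ be optimal subspaces for $X_t$ of dimensions at most $m$ and $k$. Define

$$V_j=(D_*-D_j)V_0\subseteq U_j^\perp\quad(j\ne*),\qquad V_*=R_*V,\qquad W=V+U_*+\sum_jD_jV_0 .$$

Then $\dim W\le m+3N$.

Fix a piece with vector $x$, and let $j$ range over the snapshots at which it exists. Write

$$\rho_j=\|e_j\|,\quad M=\max_j\rho_j,\quad f_j=P_{Q_j}r_j\ \ (j\neq *),\quad F=\|\pi_*\|,\quad g=\sum_{j\ne*}w_jf_j,$$

$$z=P_V^\perp x,\quad\zeta=\operatorname{dist}(x,V_0),\quad b=\operatorname{dist}(x,W),\quad\Delta=\|z\|^p-b^p\ge0 .$$

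The $f_j$ are orthogonal and sum to $\pi_*$. The *charge* of the piece is

$$\omega=\sum_{j\ne*}w_j\|f_j\|^2+\sum_jw_j\|P_{V_j}r_j\|^2+\Delta+(2\eta\zeta)^p .$$

The pieces of each input have total weight at most one, so summing over pieces gives $\sum\mu\Delta\le\Gamma$. A piece has the same weight at all its snapshots. Observation 2 therefore yields

$$\Omega:=\sum\mu\omega\le2S+m\tau+\Gamma+2\eta\beta_t\le2S+\Gamma+3\varepsilon\beta_t.\tag{3}$$

*Step 1: $M^p\le c(\omega+b^p)$.* If $U'$ was the subspace when the piece was opened, then $e_j=P_{U'}^\perp(x-D_jx)$. In particular, $e_j-e_*=(D_*-D_j)x$. Split $x$ along $V_0$ and $V_0^\perp$. Projecting these two identities onto $W^\perp$ and $V_j^\perp$ respectively, and using $\pi_j\perp V_j$, gives

$$\rho_j\ge b-\eta\zeta,\qquad\rho_j\le\|P_{V_j}r_j\|+\rho_*+2\eta\zeta\quad(j\ne*).\tag{4}$$

The first inequality also holds for $j=*$. Since $r_*-R_*z\in V_*$, we have

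$$\rho_*^2\le F^2+\|P_{V_*}r_*\|^2+(1+\eta)^2\|z\|^2.\tag{5}$$

If $M\le8\eta\zeta$, the claim is immediate. If $M>8\eta\zeta$ and $M>4\rho_*$, then (4) gives $\|P_{V_j}r_j\|\ge M/2$ at a snapshot attaining $M$, so $\omega\ge M^p/4$.

It remains to treat $M\le4\rho_*$. One of the three terms in (5) is at least $\rho_*^2/3$. If it is the second, then $\rho_*^p\le3\omega$. If it is the third, use $\|z\|^p\le b^p+\omega$. If it is the first, then $M\le cF$. For $p<2$ this suffices, since $\omega\ge M^{p-2}F^2$. For $p\ge2$, use $\rho_j^2\ge\sum_{i\le j}\|f_i\|^2$ to get

$$\omega\ge\int_0^{F^2}u^{p/2-1}\,du=\tfrac2pF^p .$$

*Step 2: with $a=\min\{1/2,1/p\}$,*

$$\rho_*^p\le(1+c\eta)\|z\|^p+c\omega,\qquad\|g\|\,\|P_{U_*}z\|\le c\,\omega^{1-a}\Delta^a.\tag{6}$$

Since $V+U_*\subseteq W$, we have $\|P_{U_*}z\|^2\le\|z\|^2-b^2$. Also $\sqrt{\omega\Delta}\le\omega^{1-a}\Delta^a$, because $\Delta\le\omega$.

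Suppose first that $b^p>\omega$. By Step 1 and (4), $\|z\|$ and all the $\rho_j$ lie in $[b/2,cb]$. All the $w_j$ are then within constant factors of $b^{p-2}$, and the first inequality follows from (5) and the mean value theorem. The second follows from $\|g\|^2\le cb^{p-2}\omega$ and $b^{p-2}(\|z\|^2-b^2)\le c\Delta$.

Suppose now that $b^p\le\omega$. Then $M^p\le c\omega$ and $\|z\|^p\le2\omega$, which gives the first inequality. For $p\ge2$, we have $\|g\|\le M^{p-2}F\le M^{p-1}$ and $\|P_{U_*}z\|^p\le\Delta$. For $p<2$,

$$\|g\|^2=\sum_{j\ne*}w_j^2\|f_j\|^2\le\int_0^{F^2}u^{p-2}\,du\le\frac{M^{2p-2}}{p-1},$$

and concavity of $u^{p/2}$ gives $\|z\|^2-b^2\le\frac2p\|z\|^{2-p}\Delta$. In both cases, multiplying the two bounds proves the second inequality.

*Step 3: bounding $S$.* Let $T=\lambda\sum_{j\ne*}A_j^TP_{Q_j}$. By (2), $T=\sum\mu\,xg^T$, summed over pieces. If $u$ is an eigenvector selected at transition $j$, then (2) also gives $Tu\in C_ju+U_j$. Moreover, $T$ vanishes on $U_*^\perp$. Thus $T$ has range in $U_*$ and is triangular in a basis that begins with the selected eigenvectors. Its eigenvalues lie in $[0,\tau]$ and sum to $S$.

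Take $T'=P_{U_*}P_V^\perp T=\sum\mu\,(P_{U_*}z)g^T$. Then $T-T'=P_{U_*}P_VT$ has rank at most $m$. By (6) and Hölder's inequality, $\|T'\|_*\le c\,\Omega^{1-a}\Gamma^a$. Also $\|T\|_*\le N\lambda\eta$, so (1) gives $\|T\|_*/(m\tau)\le2N^2K/\eta\le e^{2\Lambda}$. Lemma 3 now yields

$$S\le c\,\Omega^{1-a}\Gamma^a+3\varepsilon\beta_t.\tag{7}$$

Substitute (7) into (3) and apply Young's inequality. This gives $\Omega\le c(\Gamma+\varepsilon\beta_t)$. The bound on $S$ follows from (7). The bound on $\mathcal E$ follows by summing the first inequality of (6). □

**Lemma 5.** *Fewer than $J$ transitions occur. Hence $\dim U\le N$ and $\mathcal E\le cKB$ at all times.*

*Proof.* Let $\tau_j$ be the threshold of transition $j\le J$, and let $S_j=\tau_1+\dots+\tau_j$. Since $\Gamma\le\beta_t$, Lemma 4 gives $S_j\le c\tau_j/\theta$, so $S_j\ge(1+\theta/c)S_{j-1}$. Also $S_1\ge\theta B$ and $S_j\le cKB$. Therefore $j\le1+(2c/\theta)\ln(cK/\theta)$. By (1), $K/\theta\le KN\le e^\Lambda$, so $j\le cm\Lambda^2/\varepsilon$. This is less than $J$ when $c_0$ is large enough. □

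**Remark 6.** Additive error needs no tilt. Suppose $\|X\|_p>0$ is known and $\ell\ge k$. Fix $A=0$ and $\tau=\|X\|_p^p/\ell$, add one top eigenvector whenever $\|C\|$ reaches $\tau$, and output the coordinates of $P_Ux_t$. This is a weighted form of the algorithm of [1], and $\mathrm{ALG}\le\mathcal E\le\|X\|_p^p$.

The matrix $T=\sum_s\mu_sw_s\xi_se_s^T$ has trace $\mathcal E$ and satisfies $P_U^\perp TP_U^\perp=C$. The vector $Tu$ stops changing once $u\in U$. As in Step 3, $T$ is triangular with eigenvalues in $[0,\tau]$, and each added direction contributes an eigenvalue $\tau$. So $\dim U\le\ell$. Lemma 3 with $T'=P_{V_0}^\perp T$ gives $\mathcal E\le\mathcal E^{1-1/p}\mathrm{OPT}_k^{1/p}+k\tau(1+\ln(\ell/k))$. By Young's inequality, $\ell=O((k/\varepsilon)\log(1/\varepsilon))$ suffices for $\mathrm{ALG}\le\mathrm{OPT}_k+\varepsilon\|X\|_p^p$.

## 4 The general algorithm

**Theorem 7.** *For every $1<p<\infty$, $k\ge1$ and $\varepsilon\in(0,\frac12]$, there is a deterministic online algorithm with target dimension at most $(k/\varepsilon)^{c\log(1/\varepsilon)}$ such that $\mathrm{ALG}\le(1+\varepsilon)\mathrm{OPT}_k$ on every input.*

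Theorem 1 falls short of this in two ways: it has a gap term, and it needs the scale of $\mathrm{OPT}_k$. We resolve both by averaging several executions of it, which we call *runs*. Averaging over ranks makes the gap terms telescope. Averaging over scales lets new runs replace old ones gradually.

The average produces a stream in $\mathbb R^d$ that is very close to low rank. A constant-factor algorithm can then compress it at little cost. The following lemma supplies that algorithm and is proved in Appendix A.4.

**Lemma 8.** *For every $k$ there is a deterministic online algorithm with target dimension $O(k^2\log^2(2k))$ such that $\mathrm{ALG}\le c\,\mathrm{OPT}_k$ on every input.*

Set

$$L=\lceil1/\varepsilon\rceil,\qquad K=2^{3L},\qquad\Lambda=c_2k/\varepsilon,\qquad\nu=\lceil(1+c_1)\ln(1/\varepsilon)\rceil.$$

Let $m_0=k$ and $m_{i+1}=m_i+3N_i$, where $N_i$ is the value of $N$ for $m=m_i$. Then

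$$m_\nu\le k\,(7c_0k\Lambda^2/\varepsilon)^\nu .$$

It follows that $\ln(m_\nu^4K^2/\varepsilon)\le c(1+\ln c_2)k/\varepsilon$. We fix $c_2$ large enough that

$$m_\nu^4K^2\eta\le\varepsilon.\tag{8}$$

Thus $m_\nu=(k/\varepsilon)^{O(\log(1/\varepsilon))}$, and all the runs below are admissible.

The *scale* at time $t$ is $\sigma_t=\lceil\log_2\mathrm{OPT}_k(X_t)\rceil$, or $-\infty$ if this optimum is zero. For $0\le i<\nu$ and $j\in\mathbb Z$, run $(i,j)$ uses $m=m_i$ and $B=B_j=2^{(j-2)L}$. Its weight at scale $\sigma$ is $q_ih_j(\sigma)$, where

$$q_i=\frac{\alpha^i}{\sum_{i'=0}^{\nu-1}\alpha^{i'}},\qquad\alpha=\frac{c_1}{1+c_1},\qquad h_j(\sigma)=\max\{0,1-|\sigma/L-j|\}.$$

The weights sum to one, and at most two values of $j$ have $h_j(\sigma)>0$. These values satisfy

$$B_j\le2^{\sigma-L},\qquad2^\sigma\le KB_j,\tag{9}$$

so Theorem 1 applies to every run while it is in use.

Let $\bar X$ be the weighted average of the matrices $\tilde X$ of the runs. While the scale is $-\infty$, let $\bar X=X_t$. In either case $\operatorname{rank}\bar X\le m_\nu$.

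**Algorithm 2** Online PCA with relative error

```
input: X, k, ε
Θ = the d×d identity
throughout: whenever a run of weight q turns by O, set Θ ← O^q Θ
for t = 1, ..., n do
  if σ_t > σ_{t-1} then
    create the missing runs (i,j) with h_j(σ_t) > 0, at weight 0,
      and feed them x_1, ..., x_{t-1}
    refresh all runs
    set the weights to q_i h_j(σ_t), and discard the runs of weight 0
  end if
  feed x_t to all runs, making all turns before appending any column
  x'_t = Θ^T (last column of the average X̄)
  pass x'_t to the algorithm of Lemma 8 with rank parameter m_ν
  yield: its output y_t
end for
```

For the analysis, refresh all runs once more when the stream ends. Each run is then refreshed at most $2L+1\le J$ times. Assume $\mathrm{OPT}_k>0$, since otherwise $x'_t=x_t$ and Lemma 8 gives zero loss.

**Lemma 9.** $\|X-\bar X\|_p^p\le(1+c\varepsilon)\mathrm{OPT}_k$.

*Proof.* Let $o_i=\mathrm{OPT}_{m_i}(X)$. By (9), every remaining run has $\beta_n=o_0$. Convexity and Theorem 1(c) give

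$$\|X-\bar X\|_p^p\le\sum_{i<\nu}q_i\big((1+c_1)o_i-c_1o_{i+1}\big)+c_1\varepsilon o_0=\frac{o_0-\alpha^\nu o_\nu}{1-\alpha^\nu}+c_1\varepsilon o_0 .$$

Finally, $\alpha^\nu\le\varepsilon$. □

**Lemma 10.** *With $X'=[x'_1,\dots,x'_n]$, we have $\|\bar X-\Theta X'\|_p\le c\varepsilon\,\mathrm{OPT}_k^{1/p}$.*

*Proof.* We follow this quantity over time. Appending a column leaves it unchanged, so only two kinds of events matter.

*Changes of weights.* Suppose the scale rises from $\sigma$ to $\sigma'$. All runs have just been refreshed. By Theorem 1(c) and (9), each satisfies

$$\|X_{t-1}-\tilde X\|_p\le c\big(2^{\sigma/p}+2^{(\sigma'-L)/p}\big).$$

The weight changes sum to zero, and their absolute values sum to at most $2\min\{1,(\sigma'-\sigma)/L\}$. Hence $\bar X$ moves by at most

$$c\Big(\frac{\sigma'-\sigma}{L}\,2^{\sigma/p}+2^{(\sigma'-L)/p}\Big)\le\frac cL\,2^{\sigma'/p}.$$

If $\sigma=-\infty$, the same bound holds without the first term. Summing over the distinct integers $\sigma'\le\sigma_n$ gives at most $c\varepsilon2^{\sigma_n/p}$.

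*Turns.* Suppose run $(i,j)$, with weight $q>0$ and matrix $\tilde X$, turns by a rotation $O$ of angle $\gamma$. The new average differs from $O^q\bar X$ by

$$\big[q(O-I)-(O^q-I)\big]\tilde X-(O^q-I)(\bar X-\tilde X).$$

Identify a plane turned by the angle $\phi$ with $\mathbb C$. On this plane,

$$|q(e^{\mathrm i\phi}-1)-(e^{\mathrm iq\phi}-1)|\le q\phi^2\le2q\gamma\,|e^{\mathrm i\phi}-1| .$$

So the quantity we follow grows by at most

$$2q\gamma\|O\tilde X-\tilde X\|_p+q\gamma\|\bar X-\tilde X\|_p\le c\,q_i\gamma\,m_\nu2^{(j+2)L/p}.$$

Here we applied Theorem 1(b) to the runs of positive weight, whose second index is at most $j+1$.

The angles of one run sum to at most $32m_\nu^2\eta$, and every index $j$ that is used has $2^{(j+2)L}\le K2^{\sigma_n}$. The sum over $j$ is geometric. All turns together thus contribute at most $c\,m_\nu^3\eta K2^{\sigma_n/p}$, which is at most $c\varepsilon2^{\sigma_n/p}$ by (8). Since $2^{\sigma_n}\le2\,\mathrm{OPT}_k$, the lemma follows. □

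*Proof of Theorem 7.* The matrix $\Theta^T\bar X$ has rank at most $m_\nu$, so Lemma 10 gives $\mathrm{OPT}_{m_\nu}(X')^{1/p}\le c\varepsilon\,\mathrm{OPT}_k^{1/p}$. By Lemma 8, some isometry $\Phi$ satisfies $\|X'-\Phi Y\|_p\le c\varepsilon\,\mathrm{OPT}_k^{1/p}$. The map $\Theta\Phi$ is an isometry, and

$$\|X-\Theta\Phi Y\|_p\le\|X-\bar X\|_p+\|\bar X-\Theta X'\|_p+\|X'-\Phi Y\|_p\le(1+c\varepsilon)\,\mathrm{OPT}_k^{1/p}.$$

The target dimension is $O(m_\nu^2\log^2m_\nu)$. Dividing $\varepsilon$ by a constant completes the proof. □

## A From tilts to isometries

We have no bound on the length of the path traced by $\ker R$. We therefore follow it only roughly, along a short path, and rejoin it at transitions and refreshes.

By Lemma 5, we can fix $\delta=c(KB)^{1/p}$ with $\mathcal E\le\delta^p$ at all times. In particular, $\|RX_t\|_p\le\delta$ whenever the first $t$ inputs have been fully processed.

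### A.1 Rotations and kernels

**Lemma 11.** *If $H$ and $H'$ have equal dimension, there is a rotation $O$ of angle $\gamma\le2\|P_H-P_{H'}\|$ such that $OH=H'$ and, for all $x$,*

$$\|P_{H'}x-OP_Hx\|\le\gamma\big(\operatorname{dist}(x,H)+\operatorname{dist}(x,H')\big).$$

*Proof.* Take principal vectors $u_i\in H$ and $u_i'\in H'$, with angles $\phi_i$. Their planes are mutually orthogonal, and the largest angle $\gamma$ has $\sin\gamma=\|P_H-P_{H'}\|$. Let $O$ turn each $u_i$ to $u'_i$. Then

$$P_{H'}x-OP_Hx=\sum_i\langle u_i'-u_i,x\rangle u'_i .$$

For $\phi_i>0$, put $n_i=(u_i'-\cos\phi_i\,u_i)/\sin\phi_i$ and $n_i'=(\cos\phi_i\,u_i'-u_i)/\sin\phi_i$. These form orthonormal families in $H^\perp$ and $H'^\perp$ respectively, and $u_i'-u_i=\tan(\phi_i/2)(n_i+n_i')$. Bessel's inequality finishes the proof. □

**Observation 12.** *The subspace $H=\ker R$ is the graph $\{u+G^\circ u:u\in U\}$ of a map $G^\circ:U\to U^\perp$ with $\|G^\circ\|\le2\eta$, and $\|P_H-P_U\|\le\eta$. For every $x$,*

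$$\operatorname{dist}(x,H)\le\|P_U^\perp x-G^\circ P_Ux\|\le(1+2\eta)\|Rx\|.$$

*A transition enlarges $H$ to a subspace $H'$ with*

$$\|(P_{H'}-P_H)x\|\le\|P_QRx\|+6\eta\|Rx\|.$$

*Proof.* On $U^\perp$ the map $R$ equals $I-A$, which is invertible there because $\|A\|\le\eta$. Take $G^\circ=(I-A)^{-1}A|_U$. The vector $\tilde r=P_U^\perp x-G^\circ P_Ux$ satisfies $(I-A)\tilde r=Rx$. Hence $x-\tilde r\in H$ and $\|\tilde r-Rx\|\le2\eta\|Rx\|$. Every $h\in H$ has $P_U^\perp h=Ah$, and $\dim H=\dim U$, so $\|P_H-P_U\|\le\eta$.

After a transition the kernel is $H'=\ker(P_Q^\perp R)\supseteq H$. Thus $(P_{H'}-P_H)x=(P_{H'}-P_H)\tilde r$, while $\|P_{H'}-P_H-P_Q\|\le2\eta$. The last claim follows. □

### A.2 Tracking the kernel

Transitions and refreshes divide the execution into at most $2J$ *phases*. In each phase $U$ is fixed. At the start of a phase, let $G:U\to U^\perp$ be zero and let $\Sigma$ be the identity on $U$.

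At the end of iteration $t$, repeat the following step as long as possible. Find $q\in\mathbb R^t$ with $\|q\|_{p/(p-1)}\le1$ such that

$$u=P_UX_tq,\qquad r=P_U^\perp X_tq-Gu\qquad\text{satisfy}\qquad\|r\|>4\delta .$$

With $h=u^T\Sigma^{-1}u$, update

$$G\leftarrow G+\frac{ru^T\Sigma^{-1}}{2h},\qquad\Sigma\leftarrow\Sigma+\frac{uu^T}h .$$

**Lemma 13.** *This loop stops, and then $\|P_U^\perp X_t-GP_UX_t\|_p\le8N\delta$. The norms of all changes to $G$ in one phase sum to at most $3N\eta$.*

*Proof.* Fix $t$, and take $G^\circ$ from Observation 12 at the end of iteration $t$. Consider any step of the phase up to this iteration, padding its $q$ with zeros. By Hölder's inequality, $z=P_U^\perp X_tq-G^\circ u$ has norm at most $2\delta$. In particular, $u\ne0$ and $h>0$.

Let $\Psi=\operatorname{tr}\big((G-G^\circ)\Sigma(G-G^\circ)^T\big)$, which starts at no more than $4N\eta^2$. Expanding with $(G-G^\circ)u=z-r$ shows that a step changes $\Psi$ by

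$$\frac{\|z\|^2-\|r\|^2/2}{h}\le-\frac{\|r\|^2}{4h}.$$

Since $h\le\|X_t\|_p^2$ and $\|r\|>4\delta$, the loop stops. Moreover, $\sum\|r\|^2/(2h)\le8N\eta^2$.

Each step also decreases $\operatorname{tr}\Sigma^{-1}$ by $\|\Sigma^{-1}u\|^2/(2h)$, and these decreases total at most $N$. The change in $G$ has norm $\|r\|\,\|\Sigma^{-1}u\|/(2h)$. By Cauchy–Schwarz, these norms total at most $\sqrt8\,N\eta$.

When the loop stops, $E=(G-G^\circ)P_UX_t$ satisfies $\|Eq\|\le6\delta$ for every allowed $q$. By duality, $\|v^TE\|_p\le6\delta$ for every unit vector $v$. Summing over an orthonormal basis of the range of $E$ gives $\|E\|_p\le6N\delta$. Adding the error $2\delta$ of $G^\circ$ proves the claim. □

### A.3 Proof of Theorem 1

Start with $H=\{0\}$. To *move* $H$ to $H'$ means to apply the rotation of Lemma 11 to both $H$ and $\tilde X$. We act at three kinds of events.

- Just before a transition, move $H$ to $\ker R$. Then enlarge it to the new kernel.
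- At the end of iteration $t$, run the tracking loop, move $H$ to the graph of $G$, and append $\tilde x_t=P_Hx_t$.
- At a refresh, move $H$ to $\ker R$.

Part (a) follows from Lemma 5.

The projections onto the graphs of $G$ and $G'$ differ by at most $\|G-G'\|$. By Observation 12 and Lemma 13, the changes of $P_H$ caused by the moves of one phase total at most $2\eta+6N\eta\le8N\eta$. The angles of all turns therefore sum to at most $32N^2\eta$.

Before and after every move, the distances from $H$ of the inputs already represented in $\tilde X$ have $\ell_p$ norm at most $8N\delta$. For such an input $x$, with column $\tilde x$,

$$\|x-\tilde x\|^2=\operatorname{dist}(x,H)^2+\|P_Hx-\tilde x\|^2 .$$

The vector $P_Hx-\tilde x\in H$ starts at zero. An enlargement adds to it the orthogonal vector $(P_{H'}-P_H)x$. A move increases its norm by at most the bound in Lemma 11.

The transitions after $\tilde x$ is appended are exactly those in which the last piece of $x$ takes part. If $\pi$ is the frozen error of that piece, Observation 12 gives

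$$\|x-\tilde x\|\le\big(\operatorname{dist}(x,H)^2+\|\pi\|^2\big)^{1/2}+\epsilon_x .$$

Here $\epsilon_x$ collects the terms $6\eta\|Rx\|$ from transitions and the errors from moves. The vector $(\epsilon_x)_x$ has $\ell_p$ norm at most

$$6J\eta\delta+32N^2\eta\cdot16N\delta\le cN^3\eta\delta .$$

Among the pieces of $x$, the last has the smallest frozen error, and their weights sum to one. Hence

$$\sum_x\big(\|Rx\|^2+\|\pi\|^2\big)^{p/2}\le\mathcal E .$$

At all times this gives $\|X_t-\tilde X\|_p\le cN\delta$, which completes (b).

After a refresh, $\operatorname{dist}(x,H)\le(1+2\eta)\|Rx\|$. By (1),

$$\|X_t-\tilde X\|_p\le\mathcal E^{1/p}+cN^3\eta\delta\le\mathcal E^{1/p}+c\varepsilon B^{1/p}.$$

Since $\mathcal E\le c\beta_t$, the $p$-th power of the right side is at most $\mathcal E+c\varepsilon\beta_t$. Lemma 4 now gives (c). □

### A.4 Proof of Lemma 8

Use Theorem 1 with $m=k$, $\varepsilon=\frac12$, $K=3^p$ and $\Lambda=c\ln(2k)$. For large $c$ these parameters are admissible, and $N=O(k^2\log^2(2k))$. We may assume $d>N$. For outputs $Y$ on a prefix $X_t$, write $\operatorname{err}(Y)=\min_\Phi\|X_t-\Phi Y\|_p$.

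*One run.* Let $\Theta$ be the product of the turns so far. The subspace $\Theta^TH$ only grows, and the columns of $\Theta^T\tilde X$ never change. Let $y'_t\in\mathbb R^N$ hold the coordinates of the $t$-th column in an orthonormal basis of $\Theta^TH$ that is extended online. Considering a refresh at the end of any prefix shows that, for a constant $c_3$,

$$\operatorname{err}(Y')\le c_3\max\{B,\mathrm{OPT}_k(X_t)\}^{1/p}.\tag{10}$$

*Alignment.* Given $\Phi,\Phi'\in\mathcal O_{d,N}$, take a full singular value decomposition $\Phi^T\Phi'=\sum_is_iu_iv_i^T$, and let $Z=\sum_iu_iv_i^T$. For $y,y'\in\mathbb R^N$, put $a_i=u_i^Ty$ and $b_i=v_i^Ty'$. Since $s_i\in[0,1]$,

$$\|\Phi y-\Phi'y'\|^2=\sum_i(a_i^2+b_i^2-2s_ia_ib_i)\ge\tfrac12\|y-Zy'\|^2 .$$

Any two output matrices for the same prefix therefore admit an orthogonal $Z$ with

$$\|Y-ZY'\|_p\le\sqrt2\,\big(\operatorname{err}(Y)+\operatorname{err}(Y')\big).\tag{11}$$

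*Restarts.* While $\mathrm{OPT}_k(X_t)=0$, output exact coordinates in a growing orthonormal basis. Whenever $x_t$ brings the optimum into a new interval $(K^a,K^{a+1}]$ with $a\in\mathbb Z$, start a new run with $B=K^a$ and feed it $X_{t-1}$. Align its outputs $Y'$ with the published outputs $Y$ by (11). Then publish $Zy'_t,Zy'_{t+1},\dots$ until the next restart.

We claim that the alignment error $\|Y-ZY'\|_p$ is at most $6c_3B^{1/p}$. At a restart, $\mathrm{OPT}_k(X_{t-1})\le B$, so (10) gives $\operatorname{err}(Y')\le c_3B^{1/p}$. The previous run, if there was one, had parameter at most $B/K$. By induction,

$$\operatorname{err}(Y)\le c_3B^{1/p}+6c_3(B/K)^{1/p}=3c_3B^{1/p}.$$

The claim follows from (11), since $4\sqrt2<6$. The alignment error does not change between restarts, and $B<\mathrm{OPT}_k(X_t)$ during that time. Hence $\operatorname{err}(Y)\le7c_3\,\mathrm{OPT}_k(X_t)^{1/p}$ on every prefix. □
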